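# High-Resolution Image Reconstruction: A Sharp Last-Iterate Rate for the Fixed-Point Proximity Algorithm with Separable Nonsmooth Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Lu, Shen and Xu solved the $\mathrm{env}_{\ell^1}$/TV model by a fixed-point proximity algorithm and proved convergence without a rate. The general last-iterate bound known for this algorithm is $o(k^{-1/2})$. We improve it to $o(k^{-1})$, and show that the sequence of iterates has finite length, whenever the two nonsmooth terms are separable. The smooth convex term is arbitrary. We assume that a fixed point exists and that the step sizes satisfy Condat's condition strictly, but we use no strong convexity or error bound. The $k$-th step is at most a constant times $\chi R_0/k$. Here $R_0$ is the initial distance to the fixed points, $\chi$ is the largest norm of the inverse of a nonsingular square submatrix of the scaled regularization matrix, and the constant depends only on the margin in the step-size condition. The factor $\chi$ is of the right order for every nonzero matrix, and no such uniform bound holds without separability. For the anisotropic $\mathrm{env}_{\ell^1}$/TV model with box constraints, the resulting bound is uniform in the blurring matrix and the data.

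**Key words.** High-resolution image reconstruction, $\mathrm{env}_{\ell^1}$/TV model, fixed-point algorithm, last-iterate rate, separable convex function.

## 1. Introduction

High-resolution image reconstruction combines several shifted and blurred low-resolution frames into one image. In the sensor model of Bose and Boo [4], the interlaced frames form a vector $c$, which equals $Au$ up to noise. Here $u\in\mathbb R^m$ is the unknown image and $A$ describes the blur and the displacement errors. To treat Gaussian and impulse noise together, Long, Lu, Shen and Xu [21] introduced the model

$$\min_{u\in\Omega}\big\{\mathrm{env}_{\tau\|\cdot\|_1}(Au-c)+\mu\|Bu\|_1\big\},\qquad \Omega:=[0,255]^m, \tag{1}$$

where $B$ is the discrete gradient. They regarded (1) as an instance of

$$\min_{u\in\mathbb R^d}\ F(u):=h(u)+p_2(Bu)+p_3(u),\qquad h:=p_1\circ A, \tag{2}$$

in which all three functions are convex and $\nabla h$ is $\beta$-Lipschitz. Their algorithm has a parameter $\lambda>0$ and a diagonal preconditioner $S$. Their main result [21, Theorem 5.6] states that its iterates $V_k$ converge to a fixed point if $\|S\|_2<\lambda/(\|B\|_2^2+2\lambda\beta)$. The existence of a fixed point is implicit there, and no rate is given.

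The algorithm is a preconditioned form of the method of Condat [7] and Vũ [25], and Condat's analysis allows $2\lambda\beta$ to be replaced by $\lambda\beta/2$. Larger steps are known when $h=0$ [1, 18]. Averages of the iterates converge in primal-dual gap at the rate $O(1/k)$ [5], and Dai and Yan [9] recently extended this to Condat's range of steps. For the iterates themselves, the general bound on the residual and the gap is $o(k^{-1/2})$ [11], and the exponent is sharp for general splitting problems [12].

Faster rates have required either a different algorithm, such as anchoring or acceleration [13, 20], or a regularity property. In particular, primal-dual methods converge linearly on piecewise linear-quadratic problems such as (1) [14, 17], and locally under partial smoothness and nondegeneracy [19]. These rates depend on the instance, and we show in section 6 that no linear rate is uniform over the instances of (1). For linear programs, bounds in terms of the submatrices of the constraint matrix are known for restarted methods [6, 15].

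The first contribution of this paper is a faster rate for the unmodified algorithm. Suppose that $p_2$ and $p_3$ are sums of convex functions of one variable, as they are in (1), that a fixed point exists, and that the step sizes satisfy Condat's condition strictly. We prove in Theorem 4.6 that

$$\|V_k-V_{k-1}\|_M\le C R_0\Big(\frac1k+\frac{e^{-k/(C\chi^2)}}{\sqrt k}\Big),\qquad \sum_{k\ge1}\|V_k-V_{k-1}\|_M<\infty .$$

Here $\|\cdot\|_M$ is the norm of [21], $\chi$ depends only on $B$, $S$ and $\lambda$, and $C$ depends only on the margin in the step-size condition. It follows that the optimality residual of the last iterate is $o(1/k)$. So is its objective error when $p_2$ is finite. To our knowledge these conclusions are new for $B\ne0$. For the proximal gradient method, which is the case $B=0$, see [3, 12].

The second contribution is to show that the estimate is sharp. For every $B\neq0$, the worst value of $k\|V_k-V_{k-1}\|_M/R_0$ over separable problems is of order $\chi$. It is infinite if either nonsmooth term may be an arbitrary convex function of two or more variables. For model (1), we bound $\chi$ by a multiple of the number of pixels, whatever the matrix $A$, and we show that the order $1/k$ is attained.

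Two tools come from earlier work. Lemma 3.1 is a proximity argument of the kind due to Cook, Gerards, Schrijver and Tardos [8] and, for separable convex functions, to Hochbaum and Shanthikumar [16]. The last step of the proof of finite length is the mean-width argument of Manselli and Pucci [23], in the relaxed form of Daniilidis, Deville and Durand-Cartagena [10]. The new ingredient is the energy (15), which turns the proximity estimate into a descent inequality.

Section 2 describes the algorithm and the assumptions, and section 3 proves the proximity estimate. Section 4 contains the convergence analysis. Section 5 applies it to model (1), section 6 gives the lower bounds, and section 7 concludes.

## 2. Fixed-point Proximity Algorithm

We write $|\cdot|$ for the Euclidean norm and $\|x\|_H^2:=\langle x,Hx\rangle$ for a positive definite matrix $H$. The class of proper lower semicontinuous convex functions on $\mathbb R^d$ is $\Gamma_0(\mathbb R^d)$. The conjugate of $f$ is $f^*$, and $\mathrm{prox}_{f,H}(x)$ is the minimizer of $f+\frac12\|\cdot-x\|_H^2$. A function is *separable* if it has the form $\sum_i f_i(x_i)$ with $f_i\in\Gamma_0(\mathbb R)$.

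Let $B\in\mathbb R^{d_2\times d}$, let $\lambda>0$, and let $S$ be diagonal with positive diagonal entries. In the variable $w=v/\lambda$, Algorithm 1 of [21] reads

$$\begin{aligned} w_{k+1}&=\mathrm{prox}_{p_2^*,\lambda I}\big(w_k+\lambda^{-1}Bu_k\big),\\ u_{k+1}&=\mathrm{prox}_{p_3,S^{-1}}\big(u_k-S(\nabla h(u_k)+B^T(2w_{k+1}-w_k))\big). \end{aligned} \tag{3}$$

We write this as $V_{k+1}=\mathcal N(V_k)$, where $V_k:=(w_k,u_k)\in\mathbb R^n$ and $n:=d_2+d$. The Lagrangian and the optimality operator of (2) are

$$\mathcal L(u,w):=h(u)+p_3(u)+\langle w,Bu\rangle-p_2^*(w),$$

$$T(w,u):=\big(\partial p_2^*(w)-Bu\big)\times\big(\nabla h(u)+\partial p_3(u)+B^Tw\big).$$

The fixed points of $\mathcal N$ are the zeros of $T$, and their $u$-components minimize $F$.

Let $\widehat B:=\lambda^{-1/2}BS^{1/2}$. We make the following assumptions.

- **(A1)** The function $h$ is convex, and $\nabla h$ is $\beta$-Lipschitz with $\beta>0$.
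- **(A2)** The functions $p_2$ and $p_3$ are separable.
- **(A3)** The operator $\mathcal N$ has a fixed point.
- **(A4)** For some $\kappa\in(0,1)$, we have $\|\widehat B\|_2^2+\frac{\beta}{2}\|S\|_2\le1-\kappa$.

The step-size condition of [21] implies (A4). Under (A4), the matrix

$$M:=\begin{bmatrix}\lambda I&B\\B^T&S^{-1}\end{bmatrix}$$

is positive definite. We set

$$r_k:=V_k-V_{k-1},\qquad \rho_k:=\|r_k\|_M,\qquad R_0:=\min\{\|V_0-V\|_M:\ \mathcal N(V)=V\}.$$

Finally, we define

$$\chi:=\max\big\{\|\widehat B_{IJ}^{-1}\|_2:\ \widehat B_{IJ}\text{ is a nonsingular square submatrix of }\widehat B\big\}, \tag{4}$$

with $\chi:=1$ if $B=0$. By (A4), $\chi\ge1$. Quantities of this type are familiar from weighted least squares [24].

It suffices to treat one choice of parameters. Substitute $\hat u=S^{-1/2}u$ and $\hat w=\lambda^{1/2}w$, and replace $h$, $p_2$, $p_3$, $B$ by $h(S^{1/2}\cdot)$, $p_2(\lambda^{1/2}\cdot)$, $p_3(S^{1/2}\cdot)$, $\widehat B$. Then (3) becomes the same iteration with $\lambda=1$ and $S=I$, and $\beta$ becomes $\beta\|S\|_2$. Separability is preserved because $S$ is diagonal. The values of $\mathcal L$, $\rho_k$, $R_0$, $\chi$ and $\kappa$ do not change, nor do the $M^{-1}$-norms of the elements of $T(V_k)$.

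We call the case $\lambda=1$, $S=I$ the *normalized setting*. In this setting $\beta\le2$, and for $X=(w,u)$ we have

$$\|X\|_M^2=|w+Bu|^2+|u|^2-|Bu|^2\ge|w+Bu|^2+\big(\kappa+\tfrac\beta2\big)|u|^2. \tag{5}$$

Since $1-\|B\|_2\ge(1-\|B\|_2^2)/2\ge\kappa/2$, we also have

$$\tfrac\kappa2 I\preceq M\preceq2I. \tag{6}$$

## 3. A Proximity Estimate for Separable Functions

In this section we work in the normalized setting. Let $G(u):=p_2(Bu)+p_3(u)$, which is proper by (A3). The next lemma shows that an approximate subgradient of $G$ is an exact subgradient at a nearby point. It is the only place where separability is used.

**Lemma 3.1.** *Suppose that $w\in\partial p_2(Bu-b)$ and $\nu\in\partial p_3(u)$, and let $a:=B^Tw+\nu$. Then there exists $\bar u$ such that $a\in\partial G(\bar u)$ and $|\bar u-u|\le\chi|b|$.*

*Proof.* Let $E:=\begin{bmatrix}B\\I\end{bmatrix}$, $\tilde b:=(b,0)$, and $f(x^1,x^2):=p_2(x^1)+p_3(x^2)$. Then $f$ is separable and $G=f\circ E$. Moreover, $y:=(w,\nu)$ is a subgradient of $f$ at $x:=Eu-\tilde b$, and $E^Ty=a$.

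Fix $u'$ with $G(u')<\infty$, and let $x':=Eu'$. Consider the polyhedron

$$\mathcal C:=\big\{z\in\mathbb R^d:\ (Ez+\tilde b)_i\text{ is a nonnegative multiple of }(x'-x)_i\text{ for every }i\big\}.$$

It contains $u'-u$. It contains no line, because $E$ has full column rank. Hence $u'-u=z_1+z_2$, where $z_1$ is a convex combination of vertices of $\mathcal C$ and $z_2$ lies in the recession cone of $\mathcal C$.

A vertex $z$ satisfies $(Ez+\tilde b)_i=0$ for $d$ linearly independent rows of $E$. Thus either $z=0$, or there is a nonsingular square submatrix $B_{IJ}$ such that $B_{IJ}z_J=-b_I$ and $z$ vanishes outside $J$. It follows that $|z_1|\le\chi|b|$.

Put $\xi:=Ez_1+\tilde b$ and $\xi':=Ez_2$. Then $\xi+\xi'=x'-x$, and $\xi_i\xi'_i\ge0$ for every $i$. Convexity in each coordinate gives

$$f(x+\xi)+f(x+\xi')\le f(x)+f(x').$$

Here $f(x+\xi)=G(u+z_1)$, while $f(x+\xi')\ge f(x)+\langle y,Ez_2\rangle=f(x)+\langle a,z_2\rangle$. Therefore

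$$G(u+z_1)-\langle a,u+z_1\rangle\le G(u')-\langle a,u'\rangle .$$

So the infimum of $G-\langle a,\cdot\rangle$ over $\mathbb R^d$ equals its infimum over the closed ball with center $u$ and radius $\chi|b|$. By lower semicontinuity, it is attained at a point $\bar u$ of that ball. □

## 4. Convergence Analysis

We first prove a general theorem about orbits of nonexpansive operators, and then verify its hypotheses for iteration (3).

In the next two statements, $\mathcal N$ is any operator on $\mathbb R^n$ that is nonexpansive in $\|\cdot\|_M$ and has a fixed point. The notation $V_k$, $\rho_k$, $R_0$ is as above. Nonexpansiveness implies that $\rho_k$ is nonincreasing and that $\|V_i-V_j\|_M\le2R_0$. The key hypothesis is that, for some $P,Q\ge1$,

$$\sum_{k=i}^{j}\rho_k^2\le P\rho_i\|V_i-V_j\|_M+Q\rho_i^2\qquad\text{for all }1\le i\le j. \tag{7}$$

**Lemma 4.1.** *If (7) holds, $1\le i\le j$ and $\rho_j>0$, then*

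$$j-i+1\le\frac{4P\|V_i-V_j\|_M}{\rho_j}+4Q\Big(1+\log_2\frac{\rho_i}{\rho_j}\Big). \tag{8}$$

*Proof.* Let $D:=\|V_i-V_j\|_M$ and $i\le l\le j$. By nonexpansiveness, $\|V_l-V_{l+j-i}\|_M\le D$. Applying (7) to the indices $l$ and $l+j-i\ge j$, we obtain

$$\sum_{k=l}^j\rho_k^2\le P\rho_lD+Q\rho_l^2 .$$

For each integer $0\le p\le\log_2(\rho_i/\rho_j)$, let $N_p$ count the indices $k\in[i,j]$ with $2^p\rho_j\le\rho_k<2^{p+1}\rho_j$. If $N_p>0$, we take $l$ to be the first such index and find that

$$N_p4^p\rho_j^2\le P2^{p+1}\rho_jD+Q4^{p+1}\rho_j^2 .$$

Thus $N_p\le2^{1-p}PD/\rho_j+4Q$. Summing over $p$ gives (8). □

**Theorem 4.2.** *Suppose that (7) holds and that $\sum_{k\ge1}\rho_k^2\le HR_0^2$ for some $H>0$. Then for all $k\ge1$,*

$$\rho_k\le R_0\max\Big\{\frac{32P}{k},\ 2\sqrt{\frac{2H}{k}}\;2^{-k/(16Q)}\Big\}. \tag{9}$$

*Moreover, there is a constant $c(n,P)$, depending only on $n$ and $P$, such that*

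$$\sum_{k\ge1}\rho_k\le\big(18\sqrt{HQ}+c(n,P)\big)R_0. \tag{10}$$

*In particular, $V_k$ converges to a fixed point of $\mathcal N$, and $\rho_k=o(1/k)$.*

*Proof.* To prove (9), assume that $\rho_k>0$, and apply (8) with $j=k$ and $i=\lceil k/2\rceil$. One of the two terms on the right of (8) is at least $k/4$. If it is the first, then $\rho_k\le32PR_0/k$. If it is the second, then $\rho_k\le2\rho_i2^{-k/(16Q)}$, and $\rho_i^2\le HR_0^2/i\le2HR_0^2/k$. This proves (9).

We prove (10) in three steps, assuming that $\rho_1>0$. For $p\ge0$, let

$$I_p:=\{k\ge1:\ 2^{-p-1}\rho_1<\rho_k\le2^{-p}\rho_1\},\qquad L_p:=\sum_{k\in I_p}\rho_k .$$

Each $I_p$ is a finite interval of integers. We discard the empty ones and set $k_p:=\min I_p$. Note that $\rho_k>\rho_{k_p}/2$ for $k\in I_p$. We call $p$ *short* if $L_p\le4Q\rho_{k_p}$, and *long* otherwise.

*Step 1: short indices.* Let $\bar\rho:=\sqrt{H/Q}\,R_0$. If $\rho_{k_p}\le\bar\rho$, then $2^{-p}\rho_1<2\bar\rho$. Hence the short indices with $\rho_{k_p}\le\bar\rho$ contribute at most $16Q\bar\rho$ to $\sum_pL_p$. The indices with $\rho_{k_p}>\bar\rho$ contribute at most $2\bar\rho^{-1}\sum_k\rho_k^2\le2HR_0^2/\bar\rho$. These two bounds add up to $18\sqrt{HQ}\,R_0$.

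*Step 2: an angle condition.* Let $p$ be long, $i=k_p$ and $j\ge\max I_p$. By (7), $L_p\le2P\|V_i-V_j\|_M+2Q\rho_i$. Since $L_p>4Q\rho_i$, it follows that

$$4Q\rho_i<L_p<4P\|V_i-V_j\|_M. \tag{11}$$

Combining (11) with (8) and the inequality $1+\log_2t\le2t$ for $t\geq1$, we get

$$(j-i)\rho_j\le4P\|V_i-V_j\|_M+8Q\rho_i\le12P\|V_i-V_j\|_M. \tag{12}$$

Let $N$ be the least positive integer for which $\varepsilon:=24P2^{-N}\le1/(4n)$. Take long indices $p<p'<p''$ in one residue class modulo $N$, and put $i=k_p$, $j=k_{p'}$, $l=k_{p''}$. Then $\rho_{l+1}\le2^{1-N}\rho_j$. For every $k$, nonexpansiveness gives

$$\|V_{k+1}-V_l\|_M\le\|V_{k+1}-V_{l+1}\|_M+\rho_{l+1}\le\|V_k-V_l\|_M+\rho_{l+1}.$$

Summing over $i\le k<j$ and using (12), we obtain

$$\|V_j-V_l\|_M\le\|V_i-V_l\|_M+\varepsilon\|V_i-V_j\|_M .$$

Squaring this inequality yields

$$\langle V_j-V_i,V_l-V_i\rangle_M\ge-\varepsilon\|V_j-V_i\|_M\|V_l-V_i\|_M. \tag{13}$$

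*Step 3: long indices.* In this step, all norms and inner products are those of $M$. Take long indices $p_1<\dots<p_t$ in one residue class, and let $X_\alpha:=V_{k_{p_\alpha}}$. These points are distinct by (11).

Fix $\alpha<t$. For $\gamma>\alpha$, let $z_\gamma$ be the unit vector in the direction of $X_\gamma-X_\alpha$. By (13), the pairwise inner products of these vectors are at least $-\varepsilon$. By Carathéodory's theorem, every point of their convex hull therefore has squared norm at least $\frac1{n+1}-\varepsilon\ge\frac1{4n}$. Normalizing the point of least norm, we obtain a unit vector $z$ such that

$$\langle z,z_\gamma\rangle\ge2\delta\quad\text{for all }\gamma>\alpha,\qquad \delta:=\frac1{4\sqrt n}.$$

For every unit vector $v$ with $\|v+z\|\le\delta$, we then have, by (11),

$$\langle v,X_\alpha-X_\gamma\rangle\ge\delta\|X_\alpha-X_\gamma\|\ge\frac{\delta L_{p_\alpha}}{4P}\qquad(\gamma>\alpha).$$

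These vectors $v$ form a spherical cap whose normalized measure $\omega_n>0$ depends only on $n$.

Let $W_\alpha$ be the mean of $\max_{\gamma\ge\alpha}\langle v,X_\gamma\rangle$ over the unit sphere. We have shown that $W_\alpha-W_{\alpha+1}\ge\omega_n\delta L_{p_\alpha}/(4P)$. Also $W_1-W_t\le2R_0$, and $L_{p_t}\le8PR_0$ by (11). Hence

$$\sum_{\alpha=1}^tL_{p_\alpha}\le8PR_0\Big(1+\frac1{\omega_n\delta}\Big).$$

The bound does not depend on $t$, and there are $N$ residue classes. This proves (10).

By (10), the sequence $V_k$ converges, and its limit is a fixed point because $\mathcal N$ is continuous. A nonincreasing summable sequence is $o(1/k)$. □

We now return to iteration (3). In Lemmas 4.3–4.5 we assume (A1)–(A4) and use the normalized setting. Let $g_k:=\nabla h(u_k)$, and for $k\ge1$ define

$$\begin{aligned} b_k&:=w_k-w_{k-1}+B(u_k-u_{k-1}),\\ \nu_k&:=u_{k-1}-u_k-g_{k-1}-B^T(2w_k-w_{k-1}),\\ a_k&:=B^Tw_k+\nu_k . \end{aligned}$$

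The two proximity steps in (3) say that $Bu_k-b_k\in\partial p_2^*(w_k)$ and $\nu_k\in\partial p_3(u_k)$. Consequently,

$$e_k:=(-b_k,\ g_k+a_k)=-Mr_k+(0,\ g_k-g_{k-1})\in T(V_k). \tag{14}$$

The next lemma collects standard estimates in the form that we need. Its proof uses the cocoercivity inequality [2]

$$\langle\nabla h(u)-\nabla h(u'),u-u'\rangle\ge\beta^{-1}|\nabla h(u)-\nabla h(u')|^2 .$$

**Lemma 4.3.** *(i) Let $X=(w,u)$ and $X'=(w',u')$, and put $Z:=(\mathcal NX-X)-(\mathcal NX'-X')$. Then*

$$\|\mathcal NX-\mathcal NX'\|_M^2\le\|X-X'\|_M^2-\frac\kappa2\Big(\|Z\|_M^2+|\nabla h(u)-\nabla h(u')|^2\Big).$$

*(ii) For all $k,l\ge1$, we have $|b_k|\le\rho_k$, $\|e_k\|_{M^{-1}}\le\rho_k$, and*

$$|g_k-g_l|^2\le2\langle e_k-e_l,V_k-V_l\rangle .$$

*Proof.* The operator $T_0(w,u):=T(w,u)-(0,\nabla h(u))$ is monotone. By (14),

$$-M(\mathcal NX-X)-(0,\nabla h(u))\in T_0(\mathcal NX),$$

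and likewise for $X'$. Put $Y:=X-X'$ and $g:=\nabla h(u)-\nabla h(u')$, and let $Z^u$ be the $u$-component of $Z$. Monotonicity and cocoercivity give

$$\langle Y+Z,MZ\rangle\le-\beta^{-1}|g|^2+|Z^u||g| .$$

Let $\vartheta:=\sqrt{\beta/(2\kappa+\beta)}$. By (5), $2|Z^u||g|\le\vartheta\big(\|Z\|_M^2+\frac2\beta|g|^2\big)$. Therefore

$$\|Y+Z\|_M^2=\|Y\|_M^2-\|Z\|_M^2+2\langle Y+Z,MZ\rangle\le\|Y\|_M^2-(1-\vartheta)\Big(\|Z\|_M^2+\frac2\beta|g|^2\Big).$$

Since $1-\vartheta\ge(1-\vartheta^2)/2\ge\kappa/2$ and $\beta\le2$, this proves (i).

The bound on $b_k$ follows from (5). The lower right block of $M^{-1}$ is $(I-B^TB)^{-1}\preceq\frac2\beta I$. Hence (14) and cocoercivity give

$$\|e_k\|_{M^{-1}}^2\le\rho_k^2-2\langle u_k-u_{k-1},g_k-g_{k-1}\rangle+\tfrac2\beta|g_k-g_{k-1}|^2\le\rho_k^2 .$$

The last assertion follows from the monotonicity of $T_0$, cocoercivity, and $\beta\le2$. □

We next introduce the energy. By Lemma 3.1, for each $k\ge1$ there is a point $\bar u_k$ such that

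$$\bar u_k\in\partial G^*(a_k),\qquad|\bar u_k-u_k|\le\chi|b_k|\le\chi\rho_k .$$

In particular $G^*(a_k)$ is finite, and we may define

$$\Theta_k:=p_2^*(w_k)+p_3^*(\nu_k)-G^*(a_k),\qquad\mathcal E_k:=\mathcal L(u_k,w_k)+2\Theta_k. \tag{15}$$

The Lagrangian tends to fall with the primal step and to rise with the dual step. The term $2\Theta_k$ reverses the sign of the dual contribution, up to an error that Lemma 3.1 controls.

**Lemma 4.4.** *For all $k,l\ge1$,*

$$\mathcal E_k-\mathcal E_l\le\langle e_k,V_k-V_l\rangle+2|e_k-e_l|\,|V_k-V_l|+2\chi\rho_l\big(|e_k-e_l|+|g_k-g_l|\big). \tag{16}$$

*Proof.* Write $t_k:=g_k+a_k$, so that $e_k=(-b_k,t_k)$. The vector $t_k$ is a subgradient of $\mathcal L(\cdot,w_k)$ at $u_k$. The vector $b_l$ is a supergradient of $\mathcal L(u_l,\cdot)$ at $w_l$. Passing through the value $\mathcal L(u_l,w_k)$, we obtain

$$\mathcal L(u_k,w_k)-\mathcal L(u_l,w_l)\le\langle t_k,u_k-u_l\rangle+\langle b_l,w_k-w_l\rangle. \tag{17}$$

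Next we use the inclusions $Bu_k-b_k\in\partial p_2^*(w_k)$, $u_k\in\partial p_3^*(\nu_k)$ and $\bar u_l\in\partial G^*(a_l)$. They give

$$\begin{aligned}\Theta_k-\Theta_l&\le\langle Bu_k-b_k,w_k-w_l\rangle+\langle u_k,\nu_k-\nu_l\rangle-\langle\bar u_l,a_k-a_l\rangle\\&=\langle u_k-\bar u_l,a_k-a_l\rangle-\langle b_k,w_k-w_l\rangle .\end{aligned}$$

Since $a_k-a_l=(t_k-t_l)-(g_k-g_l)$ and $\nabla h$ is monotone,

$$\Theta_k-\Theta_l\le\langle u_k-u_l,t_k-t_l\rangle-\langle b_k,w_k-w_l\rangle+\chi\rho_l\big(|t_k-t_l|+|g_k-g_l|\big). \tag{18}$$

Add twice (18) to (17). The inner products combine to

$$\langle e_k,V_k-V_l\rangle+\langle b_l-b_k,w_k-w_l\rangle+2\langle t_k-t_l,u_k-u_l\rangle,$$

and the Cauchy–Schwarz inequality gives (16). □

We apply (16) twice: to consecutive iterates, and to the two ends of a segment of the orbit.

**Lemma 4.5.** *Inequality (7) holds with $P=20\kappa^{-1/2}$ and $Q=1700\chi^2\kappa^{-2}$.*

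*Proof.* For $k\ge1$, let

$$\eta_k:=\big(\|r_{k+1}-r_k\|_M^2+|g_k-g_{k-1}|^2\big)^{1/2},\qquad\zeta_k:=\eta_k+\eta_{k+1}.$$

Lemma 4.3(i), with $X=V_k$ and $X'=V_{k-1}$, gives $\frac\kappa2\eta_k^2\le\rho_k^2-\rho_{k+1}^2$. Therefore

$$\sum_{k\ge i}\zeta_k^2\le\frac8\kappa\rho_i^2. \tag{19}$$

By (6) and (14), we have

$$|g_{k+1}-g_k|\le\zeta_k,\qquad|e_{k+1}-e_k|\le2\zeta_k,\qquad\rho_k\le\rho_{k+1}+\zeta_k,$$

$$\langle e_{k+1},r_{k+1}\rangle\le-\rho_{k+1}^2+\zeta_k|r_{k+1}|,\qquad|r_{k+1}|\le\sqrt{2/\kappa}\,\rho_{k+1}.$$

We insert these bounds into (16) for the pair $(k+1,k)$. Since $5\sqrt{2/\kappa}+6\chi\le14\chi\kappa^{-1/2}$, we obtain

$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k&\le-\rho_{k+1}^2+\big(5\sqrt{2/\kappa}+6\chi\big)\rho_{k+1}\zeta_k+6\chi\zeta_k^2\\&\le-\tfrac12\rho_{k+1}^2+104\chi^2\kappa^{-1}\zeta_k^2 .\end{aligned}$$

Summing over $i\le k<j$ and using (19) yields

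$$\frac12\sum_{k=i+1}^j\rho_k^2\le\mathcal E_i-\mathcal E_j+832\chi^2\kappa^{-2}\rho_i^2. \tag{20}$$

Now let $D:=\|V_i-V_j\|_M$. Since $\rho_j\le\rho_i$, Lemma 4.3(ii) and (6) give

$$\langle e_i,V_i-V_j\rangle\le\rho_iD,\qquad|e_i-e_j|\le2\sqrt2\,\rho_i,\qquad|g_i-g_j|\le2\sqrt{\rho_iD}.$$

Thus (16) for the pair $(i,j)$ gives

$$\begin{aligned}\mathcal E_i-\mathcal E_j&\le(1+8\kappa^{-1/2})\rho_iD+6\chi\rho_i^2+4\chi\rho_i\sqrt{\rho_iD}\\&\le10\kappa^{-1/2}\rho_iD+10\chi^2\rho_i^2 .\end{aligned}$$

Substitute this into (20), multiply by two, and add $\rho_i^2$ to both sides. The result implies (7). □

We can now state the main theorem, for general $\lambda$ and $S$.

**Theorem 4.6.** *Suppose that (A1)–(A4) hold. For every $V_0\in\mathbb R^n$, the sequence generated by (3) converges to a fixed point of $\mathcal N$. Moreover, the following hold with an absolute constant $C$.*

*(i) For all $k\ge1$,*

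$$\rho_k\le\frac{CR_0}{\sqrt\kappa}\Big(\frac1k+\frac1{\sqrt k}\exp\Big(-\frac{\kappa^2k}{C\chi^2}\Big)\Big)\qquad\text{and}\qquad\rho_k\le\frac{C\chi R_0}{\kappa^{3/2}\,k}. \tag{21}$$

*(ii) There is a constant $c_{n,\kappa}$, depending only on $n$ and $\kappa$, such that*

$$\sum_{k\ge1}\rho_k\le\big(C\kappa^{-3/2}\chi+c_{n,\kappa}\big)R_0 .$$

*In particular, $\rho_k=o(1/k)$.*

*(iii) For $k\ge1$, the set $T(V_k)$ contains a vector of $M^{-1}$-norm at most $\rho_k$, and for all $(w,u)\in\mathbb R^n$,*

$$\mathcal L(u_k,w)-\mathcal L(u,w_k)\le\rho_k\|V_k-(w,u)\|_M. \tag{22}$$

*If $p_2$ is finite everywhere, then $F(u_k)-\min F=o(1/k)$.*

*Proof.* We pass to the normalized setting. By Lemma 4.3(i), the operator $\mathcal N$ is nonexpansive. Taking $X'$ in that lemma to be a fixed point nearest to $V_0$ shows that $\sum_k\rho_k^2\le2R_0^2/\kappa$. By Lemma 4.5, Theorem 4.2 applies with

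$$H=2/\kappa,\qquad P=20\kappa^{-1/2},\qquad Q=1700\chi^2\kappa^{-2}.$$

This proves convergence, part (ii), and the first bound in (21). The second bound follows from (9), because $\sqrt k\,2^{-k/(16Q)}\le4\sqrt Q$. The value $C=4\cdot10^4$ suffices; we have not tried to optimize it.

The first assertion of (iii) is contained in (14) and Lemma 4.3(ii). The subgradient inequalities used for (17) give

$$\mathcal L(u_k,w)-\mathcal L(u,w_k)\le\langle e_k,V_k-(w,u)\rangle,$$

which implies (22). If $p_2$ is finite, let $u$ be a minimizer of $F$ and let $w\in\partial p_2(Bu_k)$. The left side of (22) is then at least $F(u_k)-\min F$. These vectors $w$ remain bounded because $u_k$ is bounded, so the last assertion follows from (ii). □

## 5. High Resolution Image Reconstruction

We apply Theorem 4.6 to model (1) for an $O_1\times O_2$ image with $m=O_1O_2$ pixels. As in [21], the matrix $B\in\mathbb R^{2m\times m}$ consists of horizontal and vertical differences with the Neumann boundary condition. Thus $\|B\|_2^2\le8$, and each row of $B$ is either zero or has one entry $1$ and one entry $-1$.

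The functions $p_2=\mu\|\cdot\|_1$ and $p_3=\iota_\Omega$ are separable. The function $h=\mathrm{env}_{\tau\|\cdot\|_1}(A\cdot-c)$ satisfies (A1) with $\beta=\|A\|_2^2/\tau$. We take $S=sI$ and write $\mathcal B:=[-\mu,\mu]^{2m}\times\Omega$.

**Theorem 5.1.** *Let $A\neq0$ be any matrix with $m$ columns, let $c$ be any data vector, and let $\mu,\tau>0$. Suppose that*

$$\kappa:=1-\frac{8s}{\lambda}-\frac{s\|A\|_2^2}{2\tau}>0,$$

*and put $K:=C\lambda m^2/(\kappa^2s)$, with $C=4\cdot10^4$. Then for every $V_0\in\mathcal B$,*

$$\rho_k\le\frac{Cm\sqrt{\lambda/s}}{\kappa^{3/2}}\cdot\frac{R_0}{k}\qquad(k\ge1).$$

*For $k\ge K\ln K$, we also have*

$$\rho_k\le\frac{2CR_0}{\sqrt\kappa\,k},\qquad\frac{F(u_k)-\min F}{m}\le\frac{4C}{\sqrt\kappa\,k}\Big(8\lambda\mu^2+\frac{255^2}{s}\Big).$$

*Proof.* A minimizer exists because $\Omega$ is compact. Since $h$ and $p_2$ are finite, the subdifferential sum and chain rules then give a zero of $T$. Thus (A3) holds, and (A4) holds by the choice of $\kappa$.

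The matrix $B$ is totally unimodular. The inverse of any nonsingular square submatrix therefore has order at most $m$ and entries in $\{0,\pm1\}$, so its norm is at most $m$. Hence $\chi\le m\sqrt{\lambda/s}$. Both bounds on $\rho_k$ now follow from (21), since $\sqrt k\le e^{k/K}$ for $k\ge K\ln K$.

The set $\mathcal B$ contains all the iterates and all the fixed points. Its diameter $\Delta$ in $\|\cdot\|_M$ satisfies $\Delta^2\le2m(8\lambda\mu^2+255^2/s)$. We have $R_0\le\Delta$, and (22) gives $F(u_k)-\min F\le\Delta\rho_k$. This proves the last bound. □

For example, the choice $s=\tau/(2\|A\|_2^2)$, $\lambda=32s$ gives $\kappa=1/2$. Then $\rho_k\le C'mR_0/k$ for all $k$. After $O(m^2\log m)$ iterations, this improves to $\rho_k\le C'R_0/k$. The constant $C'$ is absolute, so it does not depend on the displacement errors, the conditioning of $A$, the noise, $\mu$ or $\tau$.

## 6. Sharpness of the Estimates

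Most of our examples reduce to the planar iteration

$$(y,x)\mapsto\big(y+\theta x,\ x-\theta(y+2\theta x)\big),\qquad0<\theta<1, \tag{23}$$

with squared norm $q(y,x):=y^2+2\theta xy+x^2$. Direct expansion shows that one iteration multiplies $q$ by $1-\theta^2$, and that the step taken from $(y,x)$ has squared norm $\theta^2q(y,x)$. Hence

$$\rho_k=\theta(1-\theta^2)^{(k-1)/2}q_0^{1/2},\qquad q_0:=q(y_0,x_0).$$

Using Bernoulli's inequality at $k=\lceil\theta^{-2}/2\rceil$, and summing the geometric series, we obtain

$$\sup_{k\ge1}k\rho_k\ge\frac{q_0^{1/2}}{3\theta},\qquad\sum_{k\ge1}\rho_k\ge\frac{q_0^{1/2}}{\theta}. \tag{24}$$

**Proposition 6.1.** *Fix $B\ne0$, $\lambda$, $S$ and $\beta$ satisfying (A4).*

*(i) There are a problem satisfying (A1)–(A3) and an initial point with $R_0>0$ such that $\sup_kk\rho_k\ge\chi R_0/3$ and $\sum_k\rho_k\ge\chi R_0$.*

*(ii) If $d_2\ge2$ and $p_2$ is not required to be separable, then $\sup_kk\rho_k/R_0$ can be arbitrarily large. The same holds if $d\ge2$ and $p_3$ is not required to be separable.*

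*Proof.* We use the normalized setting and take $h=0$.

For (i), let $B_{IJ}$ attain the maximum in (4). Let $y^\circ$ and $x^\circ$ be left and right unit singular vectors for its smallest singular value $\theta=1/\chi$, extended by zeros. Let $p_2^*$ and $p_3$ be the indicator functions of the coordinate subspaces indexed by $I$ and $J$. Then $p_2$ and $p_3$ are separable, and the origin is a fixed point. On the plane of points $(yy^\circ,xx^\circ)$, iteration (3) is (23), and $\|\cdot\|_M^2=q$. Since $0<R_0\le q_0^{1/2}$ for any nonzero initial point in this plane, (24) proves (i).

For (ii), let $x^\circ$ be a coordinate vector with $Bx^\circ\ne0$. If $d_2\ge2$, there are unit vectors $y^\circ$ for which $\theta:=\langle y^\circ,Bx^\circ\rangle$ is positive and arbitrarily small. Let $p_2^*$ and $p_3$ be the indicator functions of $\mathbb Ry^\circ$ and $\mathbb Rx^\circ$. We again obtain (23), and (24) applies. The other case follows by exchanging the roles of $x^\circ$ and $y^\circ$. □

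The last proposition concerns model (1) itself. It shows that neither the order $1/k$ nor the dependence on the image size can be removed from Theorem 5.1.

**Proposition 6.2.** *Consider model (1) with $A=I$, $s=\tau/2$ and $\lambda=32s$, so that $\kappa=1/2$.*

*(i) For every image size and every $k\ge2$, there are $c$ and $\tau$ such that the iteration started at $V_0=0$ satisfies*

$$\rho_k\ge\frac{R_0}{2k}>0,\qquad F(u_k)-\min F\ge\frac{R_0^2}{8k}.$$

*(ii) If $O_1$ is even, $\tau\le100$ and $\mu>1$, there are $c$ and $V_0\in\mathcal B$ with $R_0>0$ such that*

$$\sup_kk\rho_k\ge\tfrac12\max\{O_1,O_2\}\,R_0 .$$

*Proof.* Let $\mathbf 1$ denote the constant image with value one.

For (i), take $c=255\cdot\mathbf 1$ and $\tau=255/k$. For $j\le k$ we have $w_j=0$ and $u_j=js\mathbf 1$, since every entry of $c-u_j$ is at least $255/2\ge\tau$. Thus $\rho_k^2=ms$ and $F(u_k)\ge255m/4$. The point $(0,c)$ is a fixed point with $F(c)=0$, so $R_0^2\le255^2m/s$. Both inequalities follow from $s=255/(2k)$.

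For (ii), let $c$ be a checkerboard with values $0$ and $255$, and let $u^*:=127.5\cdot\mathbf 1$. Near $u^*$, the gradient of $h$ is a fixed checkerboard with entries $\pm1$. Pairing vertically adjacent pixels, we find $w^*$ with entries in $\{0,\pm1\}$ such that $B^Tw^*=-\nabla h(u^*)$. Then $V^*:=(w^*,u^*)$ is a fixed point in the interior of $\mathcal B$. Near $V^*$ both projections in (3) are inactive, and a small $M$-ball around $V^*$ is invariant.

Let $N:=\max\{O_1,O_2\}$. The smallest positive singular value of $\widehat B$ is

$$\theta=\frac{2}{\sqrt{32}}\sin\frac{\pi}{2N}\le\frac{2}{3N}.$$

In normalized variables, choose a small $V_0-V^*\neq0$ in the plane of the corresponding singular vectors. Then $V_k-V^*$ follows (23), and (24) gives the claim. □

In particular, the factor $m$ in Theorem 5.1 is of the right order for one-dimensional signals. For square images, the best factor lies between constant multiples of $\sqrt m$ and $m$.

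## 7. Conclusion

When the two nonsmooth terms are separable and (A1), (A3) and (A4) hold, the fixed-point proximity algorithm of [21] has an orbit of finite length and a last-iterate residual of order $o(1/k)$. The accompanying $O(\chi R_0/k)$ bound is uniform over all such problems. For a fixed step-size margin, its dependence on the regularization matrix is optimal up to a constant factor.

Separability enters only through Lemma 3.1. Theorem 4.6 therefore holds for any other pair $p_2,p_3$ for which that lemma is valid with some $\chi\ge1$. Polyhedral functions form such a class, because solutions of linear programs depend on the right-hand side with a Lipschitz constant that is independent of the cost vector [8, 22]. Isotropic total variation is not covered by our argument, and we do not know whether the same rate holds for it.

## References

[1] S. Banert, M. Upadhyaya, and P. Giselsson. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998, 2023.

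[2] H. H. Bauschke and P. L. Combettes. Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York, 2011.

[3] A. Böhm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. Journal of Convex Analysis, 29:119–128, 2022.

[4] N. K. Bose and K. J. Boo. High-resolution image reconstruction with multisensors. International Journal of Imaging Systems and Technology, 9(4):294–304, 1998.

[5] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. Mathematical Programming, 159:253–287, 2016.

[6] R. Cole, C. Hertrich, Y. Tao, and L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. In Integer Programming and Combinatorial Optimization (IPCO), 2024.

[7] L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. Journal of Optimization Theory and Applications, 158:460–479, 2013.

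[8] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. Mathematical Programming, 34:251–264, 1986.

[9] S. Dai and M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.

[10] A. Daniilidis, R. Deville, and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. Journal of Optimization Theory and Applications, 182:81–109, 2019.

[11] D. Davis. Convergence rate analysis of primal-dual splitting schemes. SIAM Journal on Optimization, 25(3):1912–1943, 2015.

[12] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In Splitting Methods in Communication, Imaging, Science, and Engineering, pages 115–163. Springer, 2016.

[13] D. Driggs, M. J. Ehrhardt, C.-B. Schönlieb, and J. Tang. Practical acceleration of the Condat–Vũ algorithm. arXiv:2403.17100, 2024.

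[14] O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041, 2022.

[15] O. Hinder. Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. Operations Research Letters, 57, 2024.

[16] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. Journal of the ACM, 37(4):843–862, 1990.

[17] P. Latafat, N. M. Freris, and P. Patrinos. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. IEEE Transactions on Automatic Control, 64(10):4050–4065, 2019.

[18] Y. Li and M. Yan. On the improved conditions for some primal-dual algorithms. arXiv:2201.00139, 2022.

[19] J. Liang, J. Fadili, and G. Peyré. Local linear convergence analysis of primal-dual splitting methods. arXiv:1705.01926, 2017.

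[20] F. Lieder. On the convergence rate of the Halpern-iteration. Optimization Letters, 15:405–418, 2021.

[21] W. Long, Y. Lu, L. Shen, and Y. Xu. High-resolution image reconstruction: an $\mathrm{env}_{\ell^1}$/TV model and a fixed-point proximity algorithm. International Journal of Numerical Analysis and Modeling, 14(2):255–282, 2017.

[22] O. L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. SIAM Journal on Control and Optimization, 25(3):583–595, 1987.

[23] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. Geometriae Dedicata, 38:211–227, 1991.

[24] G. W. Stewart. On scaled projections and pseudoinverses. Linear Algebra and its Applications, 112:189–193, 1989.

[25] B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. Advances in Computational Mathematics, 38:667–681, 2013.
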